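# A SHORT PROOF THAT CUTTING THE LEARNING RATE BEATS POLYNOMIAL DECAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic approximation theory recommends polynomially decaying learning rates, whereas practitioners often hold the rate constant and cut it from time to time. Ge, Kakade, Kidambi and Netrapalli showed that the difference already matters in stochastic linear regression with a known horizon. Relative to the minimax rate, the final iterate of SGD can lose a factor of the condition number $\kappa$ under every polynomial decay scheme, while a suitable schedule loses only $\log\kappa$.

This work gives a short proof of that separation. The upper bounds come from a single induction, based on the observation that one step of the variance recursion is a convex combination. No sum of noise contributions is estimated, and the spectrum is never divided into scales. The argument yields one constant and cut scheme that meets both the original constant and cut bound and the sharper bound originally obtained with a three-stage hybrid schedule.

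## 1 INTRODUCTION

A learning rate schedule has to serve all eigendirections of the Hessian at once. Flat directions need large steps to forget the starting point, and steep directions need small steps to average out the noise. The paper *Rethinking Learning Rate Schedules for Stochastic Optimization* (Ge et al., 2018; henceforth GKKN) turns this tension into a separation between two families of schedules.

Write $\Delta_t$ for the expected suboptimality after $t$ steps, $\sigma^2$ for the noise level and $d$ for the dimension. The main result of GKKN has three parts.

**(I)** (GKKN, Theorem 1.) On some instance with initial value at most $\sigma^2d$, every scheme $\eta_t=a/(b+t^\alpha)$ with $a,b\ge0$ and $\frac12\le\alpha\le1$ has, for all $T\ge\kappa^2$,
$$\Delta_T\ge\frac{\kappa}{32}\cdot\frac{\sigma^2d}{T}.$$

**(II)** (GKKN, Theorem 2.) On every instance, if $T>\kappa\log_2\kappa$, some constant and cut scheme has
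$$\Delta_T\le\frac{\Delta_0}{T^3}+2\log_2\kappa\cdot\ln^2T\cdot\frac{\sigma^2d}{T}.$$

**(III)** (GKKN, Theorem 4.) On every instance, if $T/\ln T>5\kappa$, some scheme has
$$\Delta_T\le\frac{\Delta_0}{T^3}+50\log_2\kappa\cdot\frac{\sigma^2d}{T}.$$

We read GKKN's $\log\kappa$ in base two, since it counts the halvings that divide the rate by $\kappa$. We read their $\log T$ as natural, which gives the stronger statements. The upper bounds assume $\kappa\ge2$. GKKN state this assumption in (III), and (II) is false for $\kappa$ close to $1$ (Appendix C).

Our contribution is a simpler proof of all three parts, with these constants and these ranges of $T$. In a direction with eigenvalue $\lambda$, a step with rate $\eta$ changes the normalized variance from $v$ to $(1-x)^2v+x^2$, where $x=\lambda\eta$. For $0\le x\le1$,
$$(1-x)^2v+x^2=(1-x)\cdot\big[(1-x)v\big]+x\cdot x\ \le\ \max\{(1-x)v,\ x\}.\tag{1}$$

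Suppose the rate is halved every $K$ steps. Then the bound $v\le\max\{x,2/K\}$ passes from the end of one phase to the end of the next. If $x>1/K$, the phase contracts enough to make up for the halving. If $x\le1/K$, the variance is already at most $2/K$ and stays there. A phase with a large rate contracts enough in fewer than $K$ steps, and shortening those phases reduces the loss from $\log T$ to $\log\kappa$.

In brief, we obtain:

- One theorem, about one constant and cut scheme, that implies both (II) and (III). The constant $50$ improves to $30$.
- Bounds for equal phases and for exponential decay, by substituting into the same lemma.
- A proof of (I) that uses only the monotonicity of $\eta_t$ and of $t\eta_t$.

**Paper organization**: Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results and Section 5 concludes. Complete proofs are in Appendices A and B, and Appendix C explains two hypotheses. The infinite horizon results of GKKN are a separate topic and are not treated here.

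## 2 RELATED WORK

We first compare proofs, and then comment on the schedules.

**Related efforts in theory:** GKKN prove each upper bound separately. For (II), they unroll the variance recursion, assign each eigenvalue a critical phase, and estimate the noise injected before, during and after that phase. For exponential decay (their Theorem 3), they use an integral comparison and a switching time that depends on the eigenvalue. For (III), they join a constant stage, a polynomial stage and a cutting stage, with an induction for each. Lemma 4 below replaces these arguments, and the polynomial stage is no longer needed.

Our lower bound keeps GKKN's instance and their idea of splitting on the size of $\eta_T$. It removes their auxiliary claim about moving fixed points, their further case split on $b$, and their estimates of $\sum\eta_t$ and $\sum\eta_t^2$.

The later version of that paper (Ge et al., 2019) treats multiplicative noise, and again inserts a polynomial stage to reach $\log\kappa$. Pan et al. (2022) group the eigenvalues dyadically and build a piecewise inverse time schedule. Their worst case variance term is $15\log\kappa\cdot\sigma^2d/T$, with a bias factor of $\kappa^2\log^2\kappa/T^2$ rather than $T^{-3}$. Wu et al. (2022) prove spectrum dependent bounds for a long constant phase followed by equally spaced cuts. Li et al. (2026) and Colomban et al. (2026) study schedules under power law spectra. These works address noise models or spectral information that we do not consider.

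Halving the rate while doubling the phase length, with an induction over phase endpoints, is a known technique in strongly convex optimization (Hazan & Kale, 2014). Aybat et al. (2019) combine growing phases with a long first phase. Our schedule borrows both ideas. What we add is a cap on the phase lengths and a matching floor in the inductive bound, which (1) preserves in every eigendirection. Our initial rate $2/(L+\mu)$ is the classical optimal constant step for deterministic gradient descent.

**Efforts in practice:** Cutting the rate by a fixed factor is standard in vision (Krizhevsky et al., 2012). The schedule of Theorem 2 spends most of its budget at the initial rate and ends with a short decay. In this respect it resembles the cooldown schedules used for language models (Hägele et al., 2024).

## 3 PROBLEM SETUP

**Notation**: Vectors and matrices are in boldface. A *phase* is a block of consecutive steps with the same rate. A *constant and cut scheme* halves the rate from each phase to the next. As in GKKN (see the proof of their Theorem 7), the phases may have different lengths.

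The objective is $f(\mathbf w)=\frac12\mathbf w^\top\mathbf H\mathbf w-\mathbf w^\top\mathbf b$ on $\mathbb R^d$, with minimizer $\mathbf w^*$. The extreme eigenvalues of $\mathbf H$ are $0<\mu\le L$, and $\kappa=L/\mu$. SGD performs the updates
$$\mathbf w_t=\mathbf w_{t-1}-\eta_t\big(\nabla f(\mathbf w_{t-1})+\mathbf e_t\big),$$
where the $\mathbf e_t$ are independent with mean zero and covariance $\sigma^2\mathbf H$. We set $\Delta_t=\mathbb E[f(\mathbf w_t)]-f(\mathbf w^*)$.

For a unit eigenvector $\mathbf u$ with eigenvalue $\lambda$, let $r_t=\lambda\,\mathbb E\langle\mathbf u,\mathbf w_t-\mathbf w^*\rangle^2$. Then $\Delta_t$ is half the sum of the $r_t$ over an orthonormal eigenbasis. Projecting the update on $\mathbf u$, squaring and taking expectations gives
$$r_t=(1-\lambda\eta_t)^2r_{t-1}+\sigma^2(\lambda\eta_t)^2.\tag{2}$$
Define the normalized variance by $v_0=0$ and $v_t=(1-\lambda\eta_t)^2v_{t-1}+(\lambda\eta_t)^2$. By linearity, (2) gives the usual bias and variance bound
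$$\Delta_T\le\Delta_0\max_{\lambda\in[\mu,L]}\prod_{t=1}^T(1-\lambda\eta_t)^2+\frac{\sigma^2d}{2}\max_{\lambda\in[\mu,L]}v_T.\tag{3}$$

## 4 POLYNOMIAL DECAY SCHEMES VS CONSTANT AND CUT SCHEMES

This section states the two sides of the separation, beginning with the lower bound.

### 4.1 SUBOPTIMALITY OF POLYNOMIAL DECAY

Only two properties of polynomial decay are needed.

**Theorem 1.** *For every $\kappa\ge1$ and even $d$, there is an instance with $f(\mathbf w_0)=\Delta_0\le\sigma^2d$ for which the following holds. If $\eta_t\ge0$ is nonincreasing and $t\eta_t$ is nondecreasing, then for all $T\ge\kappa^2$,*
$$\Delta_T\ge\frac{\kappa}{32}\cdot\frac{\sigma^2d}{T}.$$

For $\eta_t=a/(b+t^\alpha)$ we have $t\eta_t=a/(b/t+t^{\alpha-1})$. Both properties therefore hold whenever $a,b\ge0$ and $0\le\alpha\le1$, and (I) follows.

### 4.2 NEAR OPTIMALITY OF CONSTANT AND CUT SCHEMES

The next theorem is our main upper bound.

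**Theorem 2.** *For every instance with $\kappa\ge2$ and every $T>\kappa\log_2\kappa$, there is a constant and cut scheme, depending only on $\mu$, $L$ and $T$, with*
$$\Delta_T\le\frac{\Delta_0}{T^3}+\min\{30,\ 2\ln^2T\}\cdot\log_2\kappa\cdot\frac{\sigma^2d}{T}.$$

This contains (II). It also contains (III): for an integer $T\ge2$, the inequality $T>5\kappa\ln T$ gives $T>\kappa$, and hence $T>5\kappa\ln\kappa>\kappa\log_2\kappa$.

The phases in Theorem 2 have unequal lengths. The same method handles equal phases and exponential decay.

**Theorem 3.** *Let $\kappa\ge2$ and $T\ge8$.*

*(a) Put $m=\lceil\log_2\kappa\rceil+1$ and $n=\lfloor T/m\rfloor$, and suppose $n\ge\kappa\ln T$. Use the constant and cut scheme with initial rate $\ln T/(\mu n)$ and $m$ phases of length $n$, adding any leftover steps to the first phase. Then*
$$\Delta_T\le\frac{\Delta_0}{T^3}+3\log_2\kappa\cdot\ln T\cdot\frac{\sigma^2d}{T}.$$

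*(b) Put $a=(\ln\kappa)/T$, and suppose $T\ge2\kappa\ln\kappa\ln T$. Use $\eta_t=\frac{2a\ln T}{\mu}e^{-a(t-1)}$. Then*
$$\Delta_T\le\frac{\Delta_0}{T^2}+\log_2\kappa\cdot\ln T\cdot\frac{\sigma^2d}{T}.$$

These are essentially the schedules GKKN use for their Theorems 2 and 3. In each part, the additional condition on $T$ says exactly that the first rate is at most $1/L$. Part (a) saves a logarithmic factor over (II). Part (b) gives the bound of GKKN's Theorem 3. That theorem is stated without a condition on $T$, but some condition is necessary (Appendix C).

## 5 CONCLUSIONS AND DISCUSSION

Both sides of the separation can be read off the scalar recursion (2). Polynomial decay cannot end with a small rate unless it has used small rates throughout. A constant and cut scheme can divide its rate by $\kappa$ in about $\log_2\kappa$ phases of length $K$, and in every direction the variance follows the rate down to a floor of $2/K$.

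**What does the argument need from the problem?** It needs a fixed eigenbasis in which the errors evolve separately. The upper bounds use (2) only as an inequality, so they also hold when the noise covariance is at most $\sigma^2\mathbf H$. Multiplicative noise and nonquadratic objectives generally couple the directions, and would require further arguments.

## A PROOFS OF RESULTS IN SECTION 4.1

*Proof of Theorem 1.* Let $\mathbf b=0$, and let $\mathbf H$ have eigenvalues $\kappa$ and $1$, each with multiplicity $d/2$. Choose $\mathbf w_0$ so that $r_0=\sigma^2$ for each vector of an eigenbasis. Then $f(\mathbf w_0)=\Delta_0=\sigma^2d/2$. Put $c=\kappa/(8T)\le1$. It suffices to show that $r_T\ge c\sigma^2$ for one of the two eigenvalues, since then $\Delta_T\ge c\sigma^2d/4$.

If $\eta_T\ge1/(4T)$, take $\lambda=\kappa$. Every step up to $T$ has $x=\kappa\eta_t\ge2c$, so
$$(1-x)^2c+x^2\ge c+x(x-2c)\ge c.$$
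Thus (2) preserves the inequality $r_t\ge c\sigma^2$, which holds at $t=0$.

Otherwise take $\lambda=1$. For $t\le T$ we have $t\eta_t\le T\eta_T<1/4$. Hence $1-\eta_1\ge3/4$, and $(1-\eta_t)^4\ge1-4\eta_t\ge1-1/t$. Dropping the noise term in (2) gives
$$r_T\ge\frac{9\sigma^2}{16}\prod_{t=2}^T\Big(1-\frac1t\Big)^{1/2}=\frac{9\sigma^2}{16\sqrt T}\ge\frac{9\kappa\sigma^2}{16T}\ge c\sigma^2.\qquad\square$$

## B PROOFS OF RESULTS IN SECTION 4.2

Fix $\lambda\in[\mu,L]$. Iterating (1) over a phase of $n$ steps with $x=\lambda\eta\le1$ gives
$$v_{\rm end}\le\max\{(1-x)^nv_{\rm start},\ x\}.\tag{4}$$
The next lemma allows any cut factor $q$. We use $q=2$ except for exponential decay.

**Lemma 4.** *Let $q>1$ and $K>0$. Suppose that $0<\eta_s\le1/L$ and $v_s\le\lambda\eta_s$ at some time $s\le T$. Suppose the steps after $s$ form phases, each of which divides the preceding rate by $q$, and that a phase with rate $\eta$ has length*
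$$n\ge(q-1)\min\{K,\ 1/(\mu\eta)\}.$$
*Then $v_T\le\max\{\lambda\eta_T,\ q/K\}$.*

*Proof.* The bound $v_t\le\max\{\lambda\eta_t,q/K\}$ holds at $t=s$. We show by induction that it holds at the end of every later phase. A phase with $x=\lambda\eta$ begins with $v_{\rm start}\le q\max\{x,1/K\}$.

If $x\le1/K$, then (4) gives $v_{\rm end}\le q/K$.

If $x>1/K$, then $nx\ge q-1$, because also $x\ge\mu\eta$. Hence $(1-x)^n\le1/(1+nx)\le1/q$, and (4) gives $v_{\rm end}\le x$. $\square$

*Proof of Theorem 2.* Let $J\ge1$ be the least integer for which $K=2^J$ is at least $T/(30\log_2\kappa)$, and let $k=\lceil\log_2(\kappa+1)\rceil$. Phase $j=0,\dots,J$ has rate $\gamma_j$ and length $n_j$, where
$$\gamma_j=\frac{2^{1-j}}{L+\mu},\qquad n_1=1,\qquad n_j=\min\{K,\ 2^{j+k-1}\}\quad(2\le j\le J).$$
Phase $0$ receives all the other steps.

*Length.* If $J=1$, then $n_0=T-1$. If $J\ge2$, then $K<T/(15\log_2\kappa)$ by minimality. At most $k$ of $n_1,\dots,n_J$ equal $K$, and the others are distinct powers of two below $K$. Therefore
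$$n_1+\dots+n_J\le(k+1)K\le3K\log_2\kappa<T/5.$$
The middle inequality holds because $k=2$ for $\kappa\le3$, while $2^{k+1}\le4(\kappa+1)\le\kappa^3$ for $\kappa\ge3$. So the schedule is well defined, and $n_0\ge4T/5$ whenever $T\ge5$.

*Variance.* Put $y=\lambda\gamma_1<1$. Phase $0$ iterates the nondecreasing map $v\mapsto(1-2y)^2v+4y^2$ from $0$, so $v$ never exceeds the fixed point $y/(1-y)$. After the single step of phase $1$,
$$v\le y(1-y)+y^2=\lambda\gamma_1.$$
Lemma 4 applies from this time with $q=2$, since $1/(\mu\gamma_j)=2^{j-1}(\kappa+1)\le2^{j+k-1}$. As $\lambda\gamma_J\le2/K$, it gives $v_T\le2/K$. The variance term in (3) is thus at most
$$\frac{\sigma^2d}{K}\le\min\Big\{30,\ \frac T2\Big\}\cdot\log_2\kappa\cdot\frac{\sigma^2d}{T}.$$
The hypothesis forces $T\ge3$, and then $\min\{30,T/2\}\le2\ln^2T$. Indeed, this holds at $T=3$ and $T=60$, between them by concavity of $\ln^2T$, and beyond $60$ by monotonicity.

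*Bias.* In phase $0$ we have $|1-\lambda\gamma_0|\le\frac{\kappa-1}{\kappa+1}\le e^{-2/\kappa}$. All later factors $1-\lambda\eta_t$ lie in $[0,1]$. Using $\log_2\kappa<T/\kappa$ and $\ln z\le z/e$,
$$\ln T=\ln\kappa+\ln\frac T\kappa\le\Big(\ln2+\frac1e\Big)\frac T\kappa\le\frac{16\,T}{15\,\kappa}.$$
For $T\ge5$, the product in (3) is therefore at most $e^{-4n_0/\kappa}\le e^{-16T/(5\kappa)}\le T^{-3}$.

For $T=3$ and $T=4$ we have $n_0=T-1$, and the hypothesis forces $\kappa<5/2$ and $\kappa<3$ respectively. The product is then at most $(3/7)^4<3^{-3}$ and $(1/2)^6=4^{-3}$ respectively. $\square$

*Proof of Theorem 3.* In both parts all rates are at most $1/L$. The product in (3) is thus at most $\exp(-2\mu\sum_t\eta_t)$. By (4) and $v_0=0$, Lemma 4 can be started at the end of the first phase.

(a) The first two phases give $2\mu\sum_t\eta_t\ge3\ln T$. Since $2^{m-1}\ge\kappa$, we have $L\eta_T\le(\ln T)/n$. Lemma 4 with $q=2$ and $K=n$ gives
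$$v_T\le\frac{\max\{\ln T,2\}}{n}=\frac{\ln T}{n}\le\frac{2m\ln T}{T}\le\frac{6\log_2\kappa\cdot\ln T}{T}.$$
The claim follows from (3).

(b) We have $\sum_{t=1}^Te^{-a(t-1)}=\frac{1-1/\kappa}{1-e^{-a}}\ge\frac1{2a}$, so $2\mu\sum_t\eta_t\ge2\ln T$. Treat each step as a phase, with $q=e^a$ and $K=1/(q-1)$. The hypotheses give $a\le1/8$, so $q\le1/\ln2$. Lemma 4 and the inequality $q-1\le qa$ give
$$v_T\le\max\{2qa\ln T,\ q(q-1)\}=2qa\ln T\le\frac{2\log_2\kappa\cdot\ln T}{T}.$$
The claim again follows from (3). $\square$

## C DETAILS ON THE HYPOTHESES

Nothing in this appendix is used in the proofs above.

**Statement (II) needs $\kappa$ bounded away from $1$.** For $r\ge0$ and real $x$, we have $(1-x)^2r+x^2\ge r/(1+r)$. Take $\sigma=1$ and $r_0=1$ in each basis direction. By (2), every schedule then has $\Delta_T\ge\Delta_0/(T+1)$. At $T=2$ this is $\Delta_0/3$, whereas the right side of (II) tends to $\Delta_0/8$ as $\kappa\to1$. Our proofs use only that the spectrum lies in $[\mu,L]$, so instances with $\kappa<2$ still satisfy our upper bounds with $\kappa$ replaced by $2$.

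**The exponential decay bound needs a condition relating $T$ to $\kappa$.** Fix $T\ge2$ and $\sigma=0$. GKKN's Theorem 3 would give $\Delta_T\le T^{-1.99}\Delta_0$ on every instance. Take the eigenvalues $\mu,1,2,\dots,T+1$. Place half of $\Delta_0$ on the eigenvalue $\mu$, and spread the rest evenly over the others.

Any schedule multiplies the error at $\lambda$ by $P(\lambda)^2$, where $P$ is a polynomial of degree at most $T$ with $P(0)=1$. If $\Delta_T\le\Delta_0$, then $P^2\le2(T+1)$ at $1,\dots,T+1$. By interpolation, the coefficients of $P$ are bounded independently of $\mu$. Hence $\Delta_T\ge(\frac12-O(\mu))\Delta_0$, which exceeds $T^{-1.99}\Delta_0$ for small $\mu$.
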